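# PRIVATE AUCTION DESIGN VIA NOISY MONOPOLY PRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider learning a single-item auction from samples under *pure* differential privacy (DP), for bidders with *independent*, *non-identical* values. Yang, Xiao, Kumar and Morgenstern (2025) proved that near-optimal revenue is attainable in near-linear time. We give a short, self-contained proof of their theorem using a different algorithm.

The algorithm adds Laplace noise to each bidder's demand curve and lists the best monopoly price for each seller cost on a grid. One telescoping sum shows that the number of listed prices a bidder can afford is an approximate virtual value for her *true* distribution. The theorem follows without ironing, revenue monotonicity, or any comparison of revenues under two distributions. The same algorithm also handles *unbounded* regular distributions.

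## 1 INTRODUCTION

A seller who tunes an auction to past bids reveals something about those bids when she publishes its rules. Yang et al. (2025) showed that she can limit this leak at little cost in revenue. They privately estimate a distribution, fit Myerson's auction to it, and track the optimal revenue along a chain of five distributions. We prove the same guarantee by evaluating every auction on the true distribution alone.

**Pure Differential Privacy.** The published object is the entire auction. We protect a whole sample, consisting of one value from each bidder, and the privacy guarantee holds on every input.

**Efficiency.** We charge unit time for an arithmetic operation, a rounding, or a Laplace draw. The algorithm of Yang et al. likewise draws from continuous distributions.

**Notations.** There are $k$ bidders, with values $\mathbf v\sim\mathbf D=\mathcal D_1\times\dots\times\mathcal D_k$. Bidder $i$ has *demand curve* $q_i(p)=\Pr[v_i\ge p]$. We write $\mathrm{Rev}(M,\mathbf D)$ for the expected revenue of an auction $M$ on fresh values, and $\mathrm{OPT}(\mathbf D)$ for the optimal revenue. We put $[m]=\{1,\dots,m\}$, and $\widetilde O$ hides polylogarithmic factors.

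### 1.1 RESULTS

**Problem 1.1** (Private Auction Learning). From $n$ independent samples of $\mathbf D$, compute under pure DP an auction $M$ for which $\mathrm{OPT}(\mathbf D)-\mathrm{Rev}(M,\mathbf D)$ is small with probability at least $1-\delta$.

**Insight.** Myerson's argument uses only two properties of a monotone virtual value. No posted price earns more than the virtual surplus it creates, and the prices that the auction charges earn no less. Both properties tolerate additive error, and a noisy demand curve is enough to secure them. The noisy curve need not even be monotone.

The following is the main theorem of Yang et al. (2025, Theorem 1.2), with the logarithmic factors removed from the running time and the number of passes. Theorems 3.2 and 3.3 give explicit bounds for every $n$.

**Theorem 1.2** (Revenue Guarantee, Bounded). *Let $\epsilon,\delta\in(0,1)$ and $\epsilon_p,h>0$. There is a $(2k\epsilon_p,0)$-DP algorithm that makes one pass over $n=\lceil\epsilon^{-2}\rceil$ samples, runs in time $O(kn)$, and returns a dominant-strategy truthful, individually rational auction $M$. For every product distribution $\mathbf D$ on $[0,h]^k$, with probability at least $1-\delta$,*
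$$0\le \mathrm{OPT}(\mathbf D)-\mathrm{Rev}(M,\mathbf D)\le \widetilde O\big((\epsilon+\epsilon^2/\epsilon_p)kh\big).$$

The algorithm needs no change for unbounded values. Let $R=\max_i\sup_p p\,q_i(p)$ be the largest single-bidder monopoly revenue, so that $R\le\mathrm{OPT}(\mathbf D)$.

**Theorem 1.3** (Revenue Guarantee, Unbounded). *If every $\mathcal D_i$ is a regular distribution on $[0,\infty)$ with a density, then the same algorithm with $h=\epsilon^{-1/2}$ satisfies, with probability at least $1-\delta$,*
$$\mathrm{OPT}(\mathbf D)-\mathrm{Rev}(M,\mathbf D)\le \widetilde O\big(k\sqrt\epsilon+k\epsilon^{1.5}/\epsilon_p\big)+k^2R^2\sqrt\epsilon .$$

In the unbounded case, Yang et al. treat $\mathrm{OPT}(\mathbf D)$ as a constant (see the proof of their Theorem I.12). Under that convention, Theorem 1.3 recovers their bound $\widetilde O(k^2\sqrt\epsilon+k^2\epsilon^{1.5}/\epsilon_p)$ for distributions with densities, and it does not need strong regularity. We do not revisit their online application.

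### 1.2 PRIOR WORK

**DP Mechanism Design.** Yang et al. (2025) combine an extension of the private quantile analysis of Kaplan et al. (2022), Myerson's theorem, a revenue shift theorem, and the rounding and strong monotonicity results of Devanur et al. (2016). Our privacy step is the standard tree mechanism (Dwork et al., 2010; Chan et al., 2011); see Kamath and Ullman (2020) for its use on distribution functions. Under approximate DP, Huang et al. (2018) applied tree aggregation to reserve prices, and Abernethy et al. (2019) learned auctions that compete with Myerson's.

**Learning from Approximate Distributions.** For i.i.d. bidders, Roughgarden and Schrijvers (2016) bound revenue loss by the uniform error in a revenue curve. For non-identical bidders, Brustle et al. (2020) prove robustness in the Kolmogorov and Lévy distances. Their work yields the shortest route to Theorem 1.2 that we know from earlier results: run the tree mechanism, repair its output into a distribution, iron that distribution, invoke Myerson's theorem, and transfer the guarantee to $\mathbf D$ by robustness. We keep the first step and replace the other four.

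**Virtual Values and Monopoly Prices.** The virtual surplus argument and the payment formula in Lemma 2.3 are due to Myerson (1981). Bulow and Roberts (1989) identified virtual value with marginal revenue, so that its inverse is the monopoly price as a function of cost. Monteiro and Svaiter (2010) defined virtual values without densities. Level auctions are due to Morgenstern and Roughgarden (2015), who approximate the optimal auction by placing thresholds at the true inverse virtual values of a grid. Inequality (2) below is a discrete form of Hotelling's lemma.

### 1.3 CONTRIBUTIONS

**A Single-Bidder Proof.** Our contribution is Theorem 3.1, which shows that monopoly prices computed from noisy data give approximate virtual values for the true distribution. This one calculation does the work of ironing, rounding and robustness together. The proof of Theorem 1.2 assumes no result from auction theory, and its only imported estimate is Hoeffding's inequality.

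**Tree Aggregation Suffices.** Yang et al. (2025, Appendix D.1) set tree aggregation aside because it can create negative masses and does not control the slope of the revenue curve. Our proof shows that neither issue is an obstacle.

## 2 PRELIMINARIES

### 2.1 MECHANISM DESIGN BASICS

**Definition 2.1** (Auction). An auction maps nonnegative bids to winning probabilities $x_i\ge0$, with $\sum_i x_i\le1$, and payments $\mathrm{pay}_i$. When the others bid their values, truthful bidding must maximize each bidder's expected utility and make it nonnegative, whatever her value. $\mathrm{OPT}(\mathbf D)$ is the supremum of the expected revenue over all such auctions.

**Definition 2.2** (Level Auction). Each bidder $i$ has a list of prices $r_{i,1},\dots,r_{i,m}$, in any order and possibly with repetitions. The *level* of her bid $b$ is
$$\psi_i(b)=\#\{c\in[m]: r_{i,c}\le b\}.$$
The bidder of highest positive level wins, with ties going to the smallest index. She pays the least bid with which she would have won, and the others pay nothing. If all levels are zero, the item is unsold.

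Given the other bids, bidder $i$ wins exactly when her level reaches some integer $t\ge1$. So either she cannot win, or she faces the $t$-th smallest entry of her list as a posted price. The auction is therefore dominant-strategy truthful and individually rational.

To bound the revenue of an arbitrary auction, it is enough to examine posted prices.

**Lemma 2.3** (Posted Prices Suffice). *Let $\psi$ be bounded and measurable, and let $\beta\ge0$. Suppose that*
$$p\,q_i(p)\le\mathbb E[\psi(v_i)\mathbb 1\{v_i\ge p\}]+\beta\qquad\text{for all }p\ge0.$$
*Then every auction satisfies $\mathbb E[\mathrm{pay}_i]\le\mathbb E[\psi(v_i)x_i(\mathbf v)]+\beta$.*

*Proof.* Let $y(z)$ and $u(z)$ be the bidder's winning probability and expected utility at value $z$. Truthfulness says that $u(z')\ge u(z)+(z'-z)y(z)$ for all $z,z'$. Hence $y$ is nondecreasing and $u(z)=u(0)+\int_0^z y\ge\int_0^z y$. Her expected payment at value $z$ is $zy(z)-u(z)$, so it suffices to show that
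$$\mathbb E\Big[v_i\,y(v_i)-\int_0^{v_i}y\Big]\le\mathbb E[\psi(v_i)y(v_i)]+\beta .$$
Both expectations are linear in $y$, and $y=\int_0^1\mathbb 1\{y>t\}\,dt$. We may thus assume that $y$ is the indicator of $\emptyset$, $[p,\infty)$ or $(p,\infty)$. The first case reads $0\le\beta$. The second is the hypothesis. The third is the limit of the hypothesis as the price decreases to $p$. $\square$

### 2.2 DIFFERENTIAL PRIVACY BASICS

**Definition 2.4** (Pure DP). An algorithm $\mathcal A$ is $(\xi,0)$-DP if $\Pr[\mathcal A(V)\in S]\le e^{\xi}\Pr[\mathcal A(V')\in S]$ for every event $S$ and all datasets $V,V'$ that differ in one sample.

The distribution $\mathrm{Lap}(b)$ has density $e^{-|z|/b}/(2b)$, so a draw exceeds $b\lambda$ in absolute value with probability $e^{-\lambda}$. Shifting a vector of independent draws by $d$ in $\ell_1$ norm changes its density by a factor of at most $e^{d/b}$. Thus, if replacing one sample moves a vector of counts by at most $d$ in $\ell_1$, then the counts with this noise added are $(d/b,0)$-DP, and so is any function of them (Dwork et al., 2006).

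### 2.3 DEMAND ESTIMATION

Let $m$ be a power of two and put $L=1+\log_2m$. For each $\ell=0,\dots,L-1$, cut $[m]$ into consecutive *blocks* of length $2^\ell$. There are $2m-1$ blocks, and each point lies in $L$ of them. Each tail $\{j,\dots,m\}$ has a partition $T_j$ into at most $L$ blocks: write its length in binary and remove blocks from the right end, longest first.

We use the following form of the inequality of Hoeffding (1963). The average of $n$ i.i.d. indicators differs from its mean by more than $\sqrt{\lambda/(2n)}$ with probability at most $2e^{-\lambda}$.

## 3 PRIVATE LEVEL AUCTION FOR BOUNDED DISTRIBUTIONS

This section proves Theorem 1.2. We state the algorithm, analyze one bidder, and then sum over the bidders.

### 3.1 PRIVATE MONOPOLY PRICES

A seller with cost $c$ who posts the price $j$ to bidder $i$ makes expected profit $(j-c)q_i(j)$. The algorithm maximizes a noisy version of this profit for each $c$.

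---

**Algorithm 1** DPLEVEL$(V,h,\epsilon_p)$

**Input:** $n$ samples $V$, bound $h$, privacy parameter $\epsilon_p$.

1. Let $m$ be the power of two with $\sqrt n\le m<2\sqrt n$. Measure all values, bids and prices in units of $h/m$.
2. For each bidder $i$ and block $B$, count the samples with $\min\{\lfloor v_i\rfloor,m\}\in B$. Add independent $\mathrm{Lap}(L/\epsilon_p)$ noise to obtain $N_i(B)$.
3. For each $i$ and $j\in[m]$, set $\tilde q_i(j)=\max\big\{0,\ \frac1n\sum_{B\in T_j}N_i(B)\big\}$.
4. For each $i$ and $c\in[m]$, let $r_{i,c}$ be the smallest maximizer of $(j-c)\,\tilde q_i(j)$ over $j\in[m]$.
5. **Return** the level auction with these price lists.

---

### 3.2 REVENUE OPTIMALITY AND RUNNING TIME

Our calculations use the units of line 1, in which $h$ becomes $m$. Fix one bidder and drop her index. The *virtual surplus* of a posted price $p$ is
$$W(p):=\mathbb E[\psi(v)\mathbb 1\{v\ge p\}]=\sum_{c=1}^m\Pr[v\ge p,\ v\ge r_c]=\sum_{c=1}^m\min\{q(p),q(r_c)\}.\tag{1}$$

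**Theorem 3.1** (Levels Are Approximate Virtual Values). *Suppose that $|\tilde q(j)-q(j)|\le\alpha$ for all $j\in[m]$, and put $\beta=2m\alpha+2$. Then:*

*(a) $p\,q(p)\ge W(p)-\beta$ for every listed price $p\in\{r_1,\dots,r_m\}$.*

*(b) $p\,q(p)\le W(p)+\beta$ for every real $p\in[0,m]$.*

*Proof.* Let $s_c=\tilde q(r_c)$ and $\pi_c=(r_c-c)s_c$ be the estimated sales and profit at cost $c$. Trying the price $c$ shows that $\pi_c\ge0$, and $\pi_m=0$ because $\tilde q\ge0$. For $c<m$, trying $r_{c+1}$ at cost $c$ and $r_c$ at cost $c+1$ gives
$$s_{c+1}\le\pi_c-\pi_{c+1}\le s_c.\tag{2}$$
Thus $s_c$ is nonincreasing in $c$, and summing (2) gives
$$\sum_{c>a}s_c\ \le\ \pi_a\ \le\ \sum_{c\ge a}s_c\qquad(a\in[m]).\tag{3}$$

(a) Let $p=r_a$. In (1), bound the first $a$ terms by $q(p)\le s_a+\alpha$ and the others by $q(r_c)\le s_c+\alpha$. By (3),
$$W(p)\le as_a+\pi_a+m\alpha=p\,s_a+m\alpha\le p\,q(p)+2m\alpha .$$

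(b) Let $a$ be the first index with $s_a\le q(p)$. If there is none, put $a=m+1$ and $\pi_a=0$. By (1), the monotonicity of $s_c$, and (3),
$$W(p)+m\alpha\ \ge\ \sum_{c=1}^m\min\{q(p),s_c\}\ =\ (a-1)q(p)+\sum_{c\ge a}s_c\ \ge\ (a-1)q(p)+\pi_a .$$
We also have
$$\pi_a\ge(p-1-a)\,q(p)-m\alpha .$$
For $p<a+1$ this holds because $\pi_a\ge0$. Otherwise it follows by trying the price $\lfloor p\rfloor$ at cost $a$, since $\tilde q(\lfloor p\rfloor)\ge q(p)-\alpha$. The two displays give $W(p)+2m\alpha\ge(p-2)q(p)\ge p\,q(p)-2$. $\square$

Part (a) bounds the revenue of our auction from below, and part (b) bounds the revenue of every auction from above.

**Theorem 3.2** (Revenue Guarantee of DPLEVEL). *Algorithm 1 is $(2k\epsilon_p,0)$-DP. Put*
$$\lambda=\ln\frac{4km}{\delta},\qquad \alpha=\sqrt{\frac{\lambda}{2n}}+\frac{L^2\lambda}{n\epsilon_p}.$$
*For every product distribution $\mathbf D$ on $[0,h]^k$, with probability at least $1-\delta$, the output $M$ satisfies*
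$$0\le\mathrm{OPT}(\mathbf D)-\mathrm{Rev}(M,\mathbf D)\le4kh\,(\alpha+n^{-1/2}).$$

*Proof.* **Privacy Guarantee.** A sample contributes $1$ to at most $kL$ counts, so replacing it moves the count vector by at most $2kL$ in $\ell_1$. The noise has scale $L/\epsilon_p$, and $M$ is a function of the noisy counts. Hence $M$ is $(2k\epsilon_p,0)$-DP.

**Bounding the Demand Error.** Before it is clipped at zero, $\tilde q_i(j)$ is the fraction of samples with $v_i\ge j$, plus $1/n$ times a sum of at most $L$ noise terms. There are $km$ such fractions, and each is within $\sqrt{\lambda/(2n)}$ of its mean except with probability $2e^{-\lambda}$. There are fewer than $2km$ noise terms, and each has absolute value at most $L\lambda/\epsilon_p$ except with probability $e^{-\lambda}$. Clipping cannot increase the error. So, with probability at least $1-4kme^{-\lambda}=1-\delta$, we have $|\tilde q_i(j)-q_i(j)|\le\alpha$ for all $i,j$. Fix any such outcome of the samples and the noise.

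**Bounding the Revenue Loss.** Let $\Psi=\mathbb E[\max_i\psi_i(v_i)]$. In $M$, given the other values, bidder $i$ either cannot win or faces a listed price. By independence and Theorem 3.1(a), her expected payment is at least $\mathbb E[\psi_i(v_i)x_i(\mathbf v)]-\beta$. Since $M$ sells to the highest positive level,
$$\mathrm{Rev}(M,\mathbf D)\ge\Psi-k\beta.\tag{4}$$
Theorem 3.1(b) gives the hypothesis of Lemma 2.3 for $p\le m$, and for $p>m$ the hypothesis holds because $q_i(p)=0$. Every auction has $\sum_i\psi_i(v_i)x_i(\mathbf v)\le\max_i\psi_i(v_i)$, so
$$\mathrm{OPT}(\mathbf D)\le\Psi+k\beta.\tag{5}$$

**Combining the Bounds.** By (4) and (5), the loss is at most $2k\beta$. In the original units this is $4kh(\alpha+1/m)$, and $m\ge\sqrt n$. The loss is nonnegative because $M$ is itself an auction. $\square$

**Theorem 3.3** (Time Complexity of DPLEVEL). *Algorithm 1 makes one pass over the samples and runs in time $O(kn)$.*

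*Proof.* One pass builds the $k$ histograms on $[m]$ in time $O(kn)$. The block counts and the estimates $\tilde q_i$ then take time $O(kmL)$. Exhaustive search in line 4 takes time $O(km^2)$. Finally, $L\le m$ and $m^2<4n$. $\square$

For $n=\lceil\epsilon^{-2}\rceil$ we have $\alpha+n^{-1/2}=\widetilde O(\epsilon+\epsilon^2/\epsilon_p)$. This completes the proof of Theorem 1.2.

## 4 GENERALIZATION TO UNBOUNDED DISTRIBUTIONS

Section 3 used boundedness only to dismiss prices above $h$ in (5). For regular distributions, such prices add little revenue. Truncation arguments of this kind appear in Devanur et al. (2016) and Yang et al. (2025). Our cutoff is fixed in advance, so it uses no privacy budget.

Consider a distribution supported on an interval, with a density $f$ that is positive in the interior. It is *regular* if $v-q(v)/f(v)$ is nondecreasing there. This expression is the slope of the revenue curve $z\mapsto z\,q^{-1}(z)$ at $z=q(v)$, so that curve is concave on $(0,1)$. Strong regularity implies regularity.

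**Theorem 4.1** (Revenue Guarantee of DPLEVEL, Unbounded). *Let every $\mathcal D_i$ be regular, let $h>0$, and let $\alpha$ be as in Theorem 3.2. With probability at least $1-\delta$, the output $M$ of Algorithm 1 satisfies*
$$\mathrm{OPT}(\mathbf D)-\mathrm{Rev}(M,\mathbf D)\le6kh\,(\alpha+n^{-1/2})+k^2R^2/h .$$

Taking $h=\epsilon^{-1/2}$ and $n=\lceil\epsilon^{-2}\rceil$ gives Theorem 1.3. The proof is in Appendix A.

## 5 CONCLUSION

Uniformly accurate demand estimates are enough to build a near-optimal auction directly. Their monopoly prices define levels, and the expected highest level approximates both the learned revenue and the optimal revenue.

**Dependence on the Number of Bidders.** Our proof pays the error $\beta$ once per bidder, matching the factor $k$ of Yang et al. Without privacy, Guo et al. (2019) obtain loss $\widetilde O(h\sqrt{k/n})$. We do not know whether an equally short argument reaches that rate.

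## A MORE DETAILS FOR UNBOUNDED DISTRIBUTIONS

*Proof of Theorem 4.1.* Measure all amounts, including $R$, in units of $h/m$. Fix an outcome in which all demand errors are at most $\alpha$. As before, this event has probability at least $1-\delta$, and (4) holds on it. We must bound the loss by $3k\beta+k^2R^2/m$.

Lemma 2.3, with the zero function and slack $R$, gives $\mathrm{OPT}(\mathbf D)\le kR$. This settles the case $kR>m$, so assume $kR\le m$. Put $w_i=q_i(m)$ and $w=\sum_iw_i$. Then $w\le kR/m\le1$.

**Prices Above the Cutoff.** For $p>m$ we claim that
$$p\,q_i(p)\le mw_i+Rw_i.\tag{6}$$
This is clear if $q_i(p)=0$ or $w_i=1$. Otherwise $0<q_i(p)\le w_i<1$. The revenue curve is concave and nonnegative on $(0,1)$, so
$$mw_i\ \ge\ \frac{1-w_i}{1-q_i(p)}\,p\,q_i(p)\ \ge\ (1-w_i)\,p\,q_i(p)\ \ge\ p\,q_i(p)-Rw_i .$$

**Bounding the Optimal Revenue.** Let $\psi_i'(z)=\psi_i(z)\mathbb 1\{z<m\}$, and note that $\psi_i(z)=m$ for $z\ge m$. By Theorem 3.1(b) for $p\le m$ and by (6) for $p>m$, Lemma 2.3 applies to $\psi'_i$ with slack $\beta+mw_i+Rw_i$. Hence
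$$\mathrm{OPT}(\mathbf D)\le\mathbb E\Big[\max_i\psi'_i(v_i)+m\sum_i\mathbb 1\{v_i\ge m\}\Big]+k\beta+Rw .$$
If all values are below $m$, the quantity in brackets equals $\max_i\psi_i(v_i)$. If some $v_i\ge m$, it is at most $\psi_i(v_i)+\sum_{j\ne i}\psi_j(v_j)$. In both cases it is at most
$$\max_i\psi_i(v_i)+\sum_i\sum_{j\ne i}\mathbb 1\{v_i\ge m\}\,\psi_j(v_j).$$
Theorem 3.1(a), at the lowest listed price of bidder $j$, gives $\mathbb E[\psi_j(v_j)]\le R+\beta$. By independence,
$$\mathrm{OPT}(\mathbf D)\le\Psi+(k-1)w(R+\beta)+k\beta+Rw\le\Psi+2k\beta+k^2R^2/m .$$
Subtracting (4) and returning to the original units completes the proof. $\square$
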